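# SHARP PARAMETER THRESHOLDS OF TWO GOLDEN RATIO PROJECTION ALGORITHMS FOR STRONGLY PSEUDO-MONOTONE VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Zhang proved that two self-adaptive golden ratio projection algorithms converge for $\eta$-strongly pseudo-monotone, $L$-Lipschitz variational inequalities. Their theorems require the step-size parameter $\mu$ to be below $2/\kappa$, where $\kappa=L/\eta$. We determine how far this range can be enlarged when $\kappa$ is large. For the first algorithm, with averaging weight $\theta$, the critical value of $\mu$ has order $1/(\theta\kappa+\sqrt\kappa)$, uniformly in $\theta\in(0,1)$. Thus stronger averaging raises the threshold to order $\kappa^{-1/2}$ and no further. For strongly monotone operators, in contrast, every $\mu$ is admissible once $\theta$ is small enough. The main step is the construction of strongly pseudo-monotone operators on $\mathbb R^8$ whose fast oscillations are invisible to the step-size rule along a nonconvergent orbit. For fixed $\theta$, we also find the exact leading term of the threshold of both algorithms.

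**Keywords.** Strongly pseudo-monotone, Golden ratio algorithm, Variational inequality problem, Self-adaptive step-size, Counterexample.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$. The problem VI$(A,C)$ asks for $x^*\in C$ such that
$$\langle Ax^*,y-x^*\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
We assume that $A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz on $H$, and write $\kappa=L/\eta$.

Khanh and Vuong [8] proved linear convergence of $x_{n+1}=P_C(x_n-\lambda Ax_n)$ for $0<\lambda<2\eta/L^2$. Ha, Strodiot and Vuong [7] treated the corresponding flow with steps of the same order. Shehu, Dong and Liu [11] projected from an extrapolated point $w_n$ and used the self-adaptive rule
$$\lambda_{n+1}=\begin{cases}\min\left\{\dfrac{\mu\|w_n-x_{n+1}\|}{\|Aw_n-Ax_{n+1}\|},\lambda_n\right\},&Aw_n\ne Ax_{n+1},\\ \lambda_n,&\text{otherwise}.\end{cases}\tag{1.2}$$

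Malitsky [10] introduced the golden ratio algorithm, which projects from an average $w_n$ of the trajectory and evaluates $A$ at $x_n$. Soe, Tam and Vetrivel [9] recently found the sharp range of its averaging parameter for monotone problems. Chu and Zhang [13] evaluate $A$ at the average instead:
$$w_n=\frac{\psi-1}{\psi}x_n+\frac1\psi w_{n-1},\qquad x_{n+1}=P_C(w_n-\lambda_nAw_n),\tag{1.3}$$
with $\lambda_n$ given by (1.2). We call this Algorithm 1. Their Algorithm 2 averages only at odd $n$. They obtained R-linear convergence of both algorithms for $1<\psi\le\frac{1+\sqrt5}2$ and
$$\mu<\min\left\{\sqrt{2\lambda_1\eta},\ 2/\kappa\right\}.\tag{1.4}$$

Although (1.2) does not contain $L$, choosing $\mu$ by (1.4) requires a bound for $\kappa$. One may hope to avoid this restriction on $\mu$ by taking $\psi$ close to $1$, since averaging damps the rotations that make the projection method diverge. This works for strongly monotone operators. We show that it fails for strongly pseudo-monotone ones, and we locate the point of failure.

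We allow every $\psi>1$ and put
$$\theta=\frac{\psi-1}{\psi},\qquad\Theta=\frac{1+\theta^2}{1+\theta}.$$
Let $\mu_j(\psi,\kappa)$ be the supremum of all $\bar\mu$ with the following property: whenever $0<\mu<\bar\mu$, Algorithm $j$ converges on every solvable problem with $L/\eta\le\kappa$, for all starting points and all $\lambda_1>0$. Our results are as follows.

- There is an absolute constant $M_*$ such that, for all $\psi>1$ and $\kappa\ge M_*^2$,
$$\frac{2}{\theta\kappa+2\sqrt\kappa}\le\mu_1(\psi,\kappa)\le\min\left\{\frac2{\theta\kappa},\frac{M_*}{\sqrt\kappa}\right\}.$$
For the golden ratio, $\mu_1\sim(3+\sqrt5)/\kappa$ as $\kappa\to\infty$.
- The bound $M_*/\sqrt\kappa$ is the main result. It comes from operators that are strongly pseudo-monotone on the whole space. The examples allow arbitrarily large $\lambda_1$, so the first condition in (1.4) does not exclude them.
- If $A$ is strongly monotone, every $\mu>0$ is admissible in Algorithm 1 when $\theta$ is small enough in terms of $\mu$ and $\kappa$.
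- For Algorithm 2, $\mu_2(\psi,\kappa)=2/(\Theta\kappa)+O(\kappa^{-2})$, uniformly in $\psi$. Hence no choice of $\psi$ raises the constant $2$ in (1.4) beyond $1+\sqrt2$ asymptotically.

The convergence proof uses Fukushima's regularized gap function [6], which has been added to the squared distance before in the study of monotone projected flows [12]. Prescribing a rotating orbit and then fitting a problem to it follows the approach of [1]. Interpolation of monotone Lipschitz data is discussed in [2], and Lemma 5.4 uses a quantitative form of the differential test for pseudo-monotonicity [4]. To our knowledge, the construction in Section 5 and the thresholds above are new.

Section 2 collects preliminaries. Sections 3 and 4 prove convergence of the two algorithms. Section 5 gives the counterexamples and derives the thresholds.

## 2. Preliminaries

**Definition 2.1.** A mapping $A$ is

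(a) *$\eta$-strongly pseudo-monotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge\eta\|y-x\|^2$ for all $x,y$;

(b) *$\eta$-strongly monotone* if $\langle Ay-Ax,y-x\rangle\ge\eta\|y-x\|^2$ for all $x,y$.

In either case (1.1) has at most one solution. A sequence converges to $x^*$ *R-linearly* if $\limsup\|x_n-x^*\|^{1/n}<1$.

**Lemma 2.2.** The projection $P_C$ is nonexpansive and has the following properties.

(i) $y=P_Cu$ if and only if $y\in C$ and $\langle u-y,z-y\rangle\le0$ for all $z\in C$.

(ii) The function $\frac12\operatorname{dist}^2(\cdot,C)$ is convex, with gradient $I-P_C$.

(iii) For $w,a\in H$, the number $\|P_C(w-\lambda a)-w\|$ is nondecreasing in $\lambda>0$.

*Proof.* See [3] for nonexpansiveness, (i) and (ii). The vector in (iii) minimizes $\langle a,d\rangle+\|d\|^2/(2\lambda)$ over $C-w$. Adding the minimality inequalities for two values of $\lambda$ proves (iii). □

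Kirszbraun's theorem [5] states that a Lipschitz map from a subset of a Euclidean space $X$ into $X$ extends to $X$ with the same Lipschitz constant.

**Lemma 2.3.** Let $F:Y\subset X\to X$ be $m$-strongly monotone and $l$-Lipschitz, with $0<m\le l$. Then $F$ has a strongly monotone Lipschitz extension to $X$, whose constants depend only on $m$ and $l$.

*Proof.* For $\tau=m/l^2$, the map $I-\tau F$ is $k$-Lipschitz with $k=\sqrt{1-m^2/l^2}<1$. Extend it by Kirszbraun's theorem. The resulting $F$ is $(1-k)/\tau$-strongly monotone and $2/\tau$-Lipschitz. □

## 3. Golden ratio projection algorithm

**Assumption 1.** The mapping $A$ is $\eta$-strongly pseudo-monotone and $L$-Lipschitz on $H$, and (1.1) has a solution $x^*$.

**Algorithm 1** ([13]). Choose $\psi>1$, $\mu>0$, $\lambda_1>0$ and $x_1,w_0\in H$. For $n\ge1$, compute $w_n$ and $x_{n+1}$ by (1.3), and $\lambda_{n+1}$ by (1.2). Stop if $w_n=x_{n+1}$.

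If the algorithm stops, then $w_n=x^*$, and we count this as convergence. We therefore consider infinite runs, and translate so that $x^*=0$. To cover both algorithms, write
$$d_n=x_{n+1}-w_n,\qquad w_{n+1}=w_n+\theta_nd_n,\qquad\theta_n\in[\theta,1].$$
In Algorithm 1, $\theta_n=\theta$.

**Remark 3.1.** By (1.2), $\lambda_n$ decreases to a limit $\lambda\ge\min\{\lambda_1,\mu/L\}$. Hence
$$h_n=\lambda_nL,\qquad\sigma_n=\lambda_n\eta,\qquad m_n=\min\{h_n,\mu\lambda_n/\lambda_{n+1}\}$$
have positive limits $h$, $\sigma=h/\kappa$ and $m=\min\{h,\mu\}$. Also,
$$\lambda_n\|Aw_n-Ax_{n+1}\|\le m_n\|d_n\|.$$
Finally, $\varepsilon_n:=\operatorname{dist}(w_n,C)\le(1-\theta)^{n-1}\varepsilon_1$, because $x_{n+1}\in C$.

Let $\ell$ satisfy $\langle Ax-Ay,x-y\rangle\ge-\ell\|x-y\|^2$ for all $x,y$. We can always take $\ell=L$, and we can take $\ell=-\eta$ if $A$ is $\eta$-strongly monotone. For $t\in(0,1]$, set
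$$c_n=t-\frac{\theta_n}2-(1-t)\left(tm_n+\lambda_n\ell+\frac{\theta_nh_n^2}2\right).\tag{3.1}$$

**Lemma 3.2.** Suppose Assumption 1 holds. Let $\{b_n\}$ and $\{\gamma_n\}$ be bounded sequences with $b_n\ge0$ and
$$b_{n+1}\|d_{n+1}\|^2-b_n\|d_n\|^2\le\theta_n\gamma_n\|d_n\|^2\quad\text{for large }n.\tag{3.2}$$
If $c:=\liminf(c_n-\gamma_n)$ satisfies $t^2m^2<4\sigma c$, then $x_n\to x^*$ R-linearly.

*Proof.* Put $a_n=\lambda_nAw_n$ and $\nu_n=w_n-a_n-x_{n+1}=-a_n-d_n$. Since $0\in C$, Lemma 2.2(i) gives $\langle\nu_n,x_{n+1}\rangle\ge0$. Strong pseudo-monotonicity gives $\langle Az,z\rangle\ge\eta\|z\|^2$ for $z\in C$. Therefore
$$\langle d_n,x_{n+1}\rangle\le-\langle a_n,x_{n+1}\rangle\le-\sigma_n\|x_{n+1}\|^2+m_n\|d_n\|\|x_{n+1}\|,\tag{3.3}$$
and so
$$\tfrac12\|w_{n+1}\|^2-\tfrac12\|w_n\|^2\le\theta_n\left[-\sigma_n\|x_{n+1}\|^2+m_n\|d_n\|\|x_{n+1}\|-\left(1-\tfrac{\theta_n}2\right)\|d_n\|^2\right].\tag{3.4}$$

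For a second estimate, introduce the gap function
$$G(w,s)=\max_{z\in C}\left\{s\langle Aw,w-z\rangle-\tfrac12\|w-z\|^2\right\}=\tfrac12\|sAw\|^2-\tfrac12\operatorname{dist}^2(w-sAw,C).$$
Write
$$G_n=G(w_n,\lambda_n),\qquad g_n=\langle a_n,w_n\rangle-\sigma_n\|w_n\|^2,\qquad S_n=\|w_n\|^2+\|d_n\|^2.$$
The letter $B$ denotes positive constants independent of $n$. Comparing $w_n$ with $P_Cw_n$ and using Lipschitz continuity, we get
$$g_n\ge-B\varepsilon_n(1+\|w_n\|),\qquad G(w_n,s)\ge-B\varepsilon_n(1+\|w_n\|)\quad(0<s\le\lambda_1).\tag{3.5}$$
The first formula for $G$ shows that $G(w,s')\le(s'/s)G(w,s)$ for $0<s'\le s$. With (3.5), this gives
$$G_{n+1}\le G(w_{n+1},\lambda_n)+B\varepsilon_n(1+\sqrt{S_n}).$$

Let $e_n=\lambda_n(Aw_{n+1}-Aw_n)$. The second formula for $G$ and Lemma 2.2(ii) yield
$$G(w_{n+1},\lambda_n)\le G_n-\theta_n\langle\nu_n,d_n\rangle-\langle d_n,e_n\rangle+\tfrac12\|e_n\|^2.$$
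Here $-\langle d_n,e_n\rangle\le\theta_n\lambda_n\ell\|d_n\|^2$ and $\|e_n\|\le\theta_nh_n\|d_n\|$. Add the identity
$$\tfrac12\|w_{n+1}\|^2=\tfrac12\|w_n\|^2-\theta_n\langle a_n+\nu_n,w_n\rangle+\tfrac12\theta_n^2\|d_n\|^2.$$
The terms containing $\nu_n$ sum to $-\theta_n\langle\nu_n,x_{n+1}\rangle\le0$. Thus $V_n=\frac12\|w_n\|^2+G_n$ satisfies
$$V_{n+1}-V_n\le\theta_n\left[-g_n-\sigma_n\|w_n\|^2+\left(\tfrac{\theta_n}2+\lambda_n\ell+\tfrac{\theta_nh_n^2}2\right)\|d_n\|^2\right]+B\varepsilon_n(1+\sqrt{S_n}).\tag{3.6}$$

Now set
$$\Phi_n=\tfrac12\|w_n\|^2+(1-t)G_n+b_n\|d_n\|^2,\qquad u_n=w_n+td_n.$$
We have $\|u_n\|^2\le t\|x_{n+1}\|^2+(1-t)\|w_n\|^2$ and $\|x_{n+1}\|\le\|u_n\|+(1-t)\|d_n\|$. Adding (3.2), $t$ times (3.4), and $1-t$ times (3.6) gives
$$\begin{aligned}\Phi_{n+1}-\Phi_n\le{}&\theta_n\left[-\sigma_n\|u_n\|^2+tm_n\|u_n\|\|d_n\|-(c_n-\gamma_n)\|d_n\|^2\right]\\&-\theta_n(1-t)g_n+B\varepsilon_n(1+\sqrt{S_n}).\end{aligned}$$
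Since $t^2m^2<4\sigma c$, the first line on the right is at most $-kS_n$ for some $k>0$ and all large $n$.

The maximum defining $G_n$ is attained at $x_{n+1}$. By (3.3), $G_n\le\langle a_n,w_n\rangle+m_n\|d_n\|\|x_{n+1}\|$. Hence $\Phi_n\le(1-t)g_n+BS_n$. For sufficiently small $\alpha\in(0,\theta)$ and large $n$, we obtain
$$\begin{aligned}\Phi_{n+1}&\le(1-\alpha)\Phi_n-(\theta_n-\alpha)(1-t)g_n-\tfrac k2S_n+B\varepsilon_n(1+\sqrt{S_n})\\&\le(1-\alpha)\Phi_n+B\varepsilon_n,\end{aligned}$$
where the last step uses (3.5) and Young's inequality. By (3.5) again, $\Phi_n\ge\frac14\|w_n\|^2-B\varepsilon_n$. Since $\varepsilon_n$ decays geometrically, $w_n\to0$ R-linearly. The same holds for $x_{n+1}=w_n+(w_{n+1}-w_n)/\theta_n$. □

**Theorem 3.3.** Suppose Assumption 1 holds and
$$\theta\mu+2\mu^2<2/\kappa.\tag{3.7}$$
Then Algorithm 1 converges R-linearly to $x^*$, for all starting points and all $\lambda_1>0$.

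*Proof.* Take $b_n=\gamma_n=0$, $\ell=L$ and $t=\min\{1,\theta+2h\}$. Since $m\le h$ and $m\le\mu$,
$$tm^2\le h(\theta\mu+2\mu^2)<2\sigma.$$
By Lemma 3.2, it suffices to show that $c\ge t/2$. If $t=1$, then $c=1-\theta/2\ge1/2$. If $t<1$, then $t^2\ge\theta h$, and
$$(1-t)\left(tm+h+\tfrac12\theta h^2\right)\le h\left(1-t^2+\tfrac12\theta h\right)\le h.\tag{3.8}$$
Thus $c\ge t-\theta/2-h=t/2$. □

**Proposition 3.4.** Suppose, in addition to Assumption 1, that $A$ is $\eta$-strongly monotone. Let $\mu>0$ be arbitrary and let $2\kappa(1+\kappa^2\mu^4)\theta\le1$. Then Algorithm 1 converges R-linearly, for all starting points and all $\lambda_1>0$.

*Proof.* Apply Lemma 3.2 with $b_n=\gamma_n=0$ and $\ell=-\eta$. If $\mu^2<2\sigma$, take $t=1$. Otherwise $h\le\kappa\mu^2/2$, and we take $t=1/(4\kappa)$. Then $tm\le\sigma/4$ and $\theta(1+h^2)\le2t$. Hence $c\ge(1-t)(\sigma-tm)\ge\sigma/2$, and $t^2m^2<4\sigma c$. □

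## 4. Alternating golden ratio projection algorithm

**Algorithm 2** ([13]). Proceed as in Algorithm 1, but set $w_n=x_n$ when $n$ is even.

In the notation of Section 3, $\theta_n=1$ for odd $n$ and $\theta_n=\theta$ for even $n$. Note that $2\sqrt2-2\le\Theta\le1$.

**Theorem 4.1.** Suppose Assumption 1 holds and $\Theta\mu+3\mu^2<2/\kappa$. Then Algorithm 2 converges R-linearly to $x^*$, for all starting points and all $\lambda_1>0$.

*Proof.* Take $\ell=L$ and $t=\min\{1,\Theta+3h\}$. As before, $tm^2<2\sigma$, and it suffices to obtain $c\ge t/2$. If $t=1$, take $b_n=\gamma_n=0$.

Suppose $t<1$, so that $h<1/3$. By Lemma 2.2(iii) and nonexpansiveness,
$$\|d_{n+1}\|\le\|P_C(w_{n+1}-\lambda_nAw_{n+1})-x_{n+1}\|+\|x_{n+1}-w_{n+1}\|\le(1+\theta_nh_n)\|d_n\|.$$
Put
$$b=\frac{1-\Theta}2=\frac{\theta(\Theta-\theta)}2\le\frac18.$$
Let $b_n=b$ for odd $n$ and $b_n=0$ for even $n$. When $h_n\le1$, we have $b(1+\theta h_n)^2\le b+\theta h_n/2$. Thus (3.2) holds with $\gamma_n=(\Theta-\theta_n+h_n)/2$.

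Since $t^2\ge\Theta^2>h/2$, estimate (3.8) holds with $1$ in place of $\theta$. It follows that $c\ge t-\Theta/2-3h/2=t/2$. □

## 5. Counterexamples

We regard $\mathbb C^k$ as a real Hilbert space, with the real part of the Hermitian product. The first example is the familiar rotation.

**Example 5.1.** Let $C=H=\mathbb C$, $\kappa>1$ and $Ax=Le^{i\vartheta}x$, where $\cos\vartheta=1/\kappa$. Take $w_1\ne0$ and any $\lambda_1\ge\mu/L$. For $n\ge2$ we have $\lambda_n=\mu/L$, $w_n\neq0$ and
$$|w_{n+1}|^2=\left(1-2\theta_n\mu/\kappa+\theta_n^2\mu^2\right)|w_n|^2.$$
So Algorithm 1 fails to converge if $\theta\mu\ge2/\kappa$.

For Algorithm 2, the factor over two steps is $(1+P)(1+Q)$, where $P=\theta^2\mu^2-2\theta\mu/\kappa$ and $Q=\mu^2-2\mu/\kappa$. Suppose $\Theta\mu-\mu^3\ge2/\kappa$. Then
$$P+Q=(1+\theta)\mu(\Theta\mu-2/\kappa)\ge\mu^4,\qquad P\ge-\mu^2,\qquad0\le Q\le\mu^2.$$
The factor is therefore at least $1$, and Algorithm 2 fails to converge.

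The obstruction to Algorithm 1 in this example disappears as $\theta\to0$. The next one does not.

**Theorem 5.2.** There are absolute constants $\theta_0,M_0>0$ with the following property. For every $\theta\in(0,\theta_0]$ and $\mu\in(0,1]$, there exist a compact convex set $C\subset\mathbb R^8$, a mapping $A:\mathbb R^8\to\mathbb R^8$ and starting points such that:

(i) Assumption 1 holds, with $L/\eta\le M_0/\mu^2$;

(ii) for every sufficiently large $\lambda_1$, Algorithm 1 does not stop, and $\|x_n-x^*\|$ is a positive constant for $n\ge3$.

The orbit will consist of one slow rotation and two small fast rotations. The operator transfers energy from the slow rotation to the fast ones, and the boundary of $C$ returns it. Between $w_n$ and $x_{n+1}$, the phase of the fast forcing advances by almost exactly one turn. This lets us give the fast components of $Aw_n$ and $Ax_{n+1}$ the same values, so that (1.2) measures only the slow rotation.

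We first construct a strongly monotone map in rotating coordinates. Fix
$$\omega=6.3,\qquad\Gamma=1-2i\omega,\qquad\mathbf e=(1,1,0)\in\mathbb C^3,\qquad X=\mathbb R\times\mathbb C^3.$$
For $K\ge2$, let
$$F^0(r,\zeta)=(r,\Gamma\zeta),\qquad\Omega_K=\{(r,\zeta)\in X:1/K<r<K,\ \|\zeta\|<K\}.$$
Call $F=(F_r,F_\zeta):X\to X$ *$K$-admissible* if it is $K$-Lipschitz, $(1/K)$-strongly monotone, and equal to $F^0$ outside $\Omega_K$.

**Lemma 5.3.** Define
$$\begin{aligned}\hat q&=(1,\mathbf e),&\hat p&=\big(4,-(1+2i\omega)\mathbf e\big),\\ \hat q'&=\big(1,e^{-i\omega}(1+i\omega)\mathbf e\big),&\hat p'&=\big(10^4,-e^{-i\omega}(1+2i\omega)\mathbf e\big).\end{aligned}$$
There is $K$ such that, for every $(q,p,q',p')$ in a fixed neighborhood of $(\hat q,\hat p,\hat q',\hat p')$, some $K$-admissible $F$ satisfies $F(q)=p$ and $F(q')=p'$.

*Proof.* Direct computation gives
$$\langle\hat p'-\hat p,\hat q'-\hat q\rangle=2\left[\omega\sin\omega-2(1+\omega^2)(1-\cos\omega)\right]>0,\tag{5.1}$$
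because $\sin\omega>0.016$ and $1-\cos\omega<0.0002$.

For either pair $(q,p)$, put $\Lambda=p-F^0(q)$. The symmetric part of $F^0$ is the identity. Hence, for $z\in X$,
$$\langle p-F^0(z),q-z\rangle=\|z-q-\Lambda/2\|^2-\|\Lambda\|^2/4.\tag{5.2}$$
This is positive outside the closed ball with diameter $[q,q+\Lambda]$. When $q_r=1$ and $p_r>0$, that ball lies in $\{r>0\}$ exactly when $\|\Lambda_\zeta\|^2<4p_r$. For $(\hat q,\hat p)$ this condition reads $8<16$. For $(\hat q',\hat p')$ it reads
$$2\left[(2+2\omega^2)^2+\omega^2\right]<4\cdot10^4,$$
which holds because the left side is below $14000$.

Choose $K_0$ so that $\Omega_{K_0}$ contains both closed balls. On $(X\setminus\Omega_{K_0})\cup\{q,q'\}$, consider the map that equals $F^0$ outside $\Omega_{K_0}$ and takes the values $p,p'$ at $q,q'$. The quotient of (5.2) by $\|q-z\|^2$ tends to $1$ as $\|z\|\to\infty$. By (5.1), (5.2) and compactness, this map is strongly monotone and Lipschitz, with constants uniform over data sufficiently close to the given data. Apply Lemma 2.3 and choose $K\ge K_0$ large enough. □

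We now lift such a map to $H=\mathbb C\times\mathbb C^3\cong\mathbb R^8$. For an integer $N\ge1$ and $\delta\in(0,1]$, put
$$\rho=\delta/N,\qquad D=\operatorname{diag}(N,N+1,0),\qquad R_s(\xi,z)=(e^{is}\xi,e^{isD}z).$$
Every $x=(\xi,z)$ with $\xi\ne0$ has the form $x=R_s(r,\rho\zeta)$, with $r>0$ and $s$ unique modulo $2\pi$. Given $\beta>0$ and a $K$-admissible $F$, define
$$Ax=R_s\big(-i\beta r+\rho^2F_r(r,\zeta),\ \rho F_\zeta(r,\zeta)\big).\tag{5.3}$$
For $0<|\xi|\le1/K$, this equals the linear map
$$A^0(\xi,z)=\big((\rho^2-i\beta)\xi,\ \Gamma z\big).$$
We set $A=A^0$ when $\xi=0$. Then $A0=0$ and $AR_s=R_sA$.

**Lemma 5.4.** There are $\delta_K,M>0$, depending only on $K$, with the following property. If $\delta\le\delta_K$ and $1/N\le\beta\le7$, then $A$ is $M$-Lipschitz and $(\rho^2/M)$-strongly pseudo-monotone on $H$. Moreover, $\|Ax-A^0x\|\le M\rho$ for all $x$.

*Proof.* Below, $M$ denotes constants depending only on $K$. The map $f=F-F^0$ is $M$-Lipschitz, vanishes outside $\Omega_K$, and satisfies $\|f\|_\infty\le M$. We have
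$$Ex:=Ax-A^0x=R_s(\rho^2f_r,\rho f_\zeta),$$
which proves the last assertion.

Fix a line $x(t)=x+tv$ with $v=(v_\xi,v_z)$ and $\|v\|=1$. Put
$$\varphi(t)=\langle Ax(t),v\rangle,\qquad\|v\|_*^2=\langle A^0v,v\rangle=\rho^2|v_\xi|^2+\|v_z\|^2\ge\rho^2.$$
Let $J$ be the open set of $t$ for which $q(t)=(r(t),\zeta(t))$ is defined and belongs to $\Omega_K$. The function $Ex(t)$ is locally Lipschitz and vanishes off $J$. Thus, almost everywhere off $J$, its derivative is zero and $\dot\varphi=\|v\|_*^2\ge\rho^2$.

On $J$, the coordinates are locally smooth, and
$$v=R_s\big(\dot r+ir\dot s,\ \rho(\dot\zeta+i\dot sD\zeta)\big).$$
Write $a=\|\dot q\|$ and $b=N|\dot s|$. From $\|v\|=1$ we get $|\dot r|\le1$, $\rho b=\delta|\dot s|\le K$ and $\rho\|\dot\zeta\|\le1+2K\rho b$. Together with the triangle inequality in the formula for $v$, this gives
$$1/M\le a+b\le M/\rho.\tag{5.4}$$
Almost everywhere on $J$, the derivative $\dot F$ of $F(q(t))$ exists and satisfies $\|\dot F\|\le Ka$ and $\langle\dot F,\dot q\rangle\ge a^2/K$. Differentiating $Ex(t)$ gives a vector of norm at most $M\rho(a+b)\le M$. Hence $A$ is $M$-Lipschitz.

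The term $-i\beta\xi$ is linear and skew, so it does not contribute to $\dot\varphi$. Therefore, almost everywhere on $J$,
$$\begin{aligned}\dot\varphi&=\rho^2\left[\dot F_r\dot r+rF_r\dot s^2+\langle\dot F_\zeta+i\dot sDF_\zeta,\ \dot\zeta+i\dot sD\zeta\rangle\right]\\&\ge\rho^2\left[a^2/K-M(ab+b^2)\right].\end{aligned}\tag{5.5}$$
The skew term does contribute to $\varphi$:
$$\varphi=-\beta r^2\dot s+\rho^2\left[F_r\dot r+\langle F_\zeta,\dot\zeta+i\dot sD\zeta\rangle\right].\tag{5.6}$$
Suppose $|\varphi(t)|\le\rho^2$. By (5.4) and (5.6),
$$\frac{b}{K^2N^2}\le\beta r^2|\dot s|\le M\rho^2(a+b).$$
Thus $b\le M\delta^2(a+b)$. For $\delta_K$ small enough, this gives $b\le M\delta^2a$ and $a\ge1/M$, and (5.5) gives $\dot\varphi\ge\rho^2a^2/(2K)$. We have found $k\in(0,1]$, depending only on $K$, such that
$$\dot\varphi(t)\ge k\rho^2\quad\text{for almost every }t\text{ with }|\varphi(t)|\le\rho^2.\tag{5.7}$$

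Assume now that $\varphi(0)\ge0$. By (5.7), the truncation of $\varphi$ to $[-\rho^2,\rho^2]$ is nondecreasing, and it grows at rate at least $k\rho^2$ until it reaches $\rho^2$. Hence
$$\varphi(t)\ge\rho^2\min\{kt,1\},\quad t\ge0.\tag{5.8}$$
For large $t$ we use a different estimate. The Cauchy–Schwarz inequality gives
$$|\langle Ex(t),v\rangle|\le\rho\|f\|_\infty\|v\|_*\le\|f\|_\infty\|v\|_*^2.$$
Consequently,
$$\varphi(t)\ge(t-2\|f\|_\infty)\|v\|_*^2\ge\tfrac12\rho^2t,\quad t\ge4\|f\|_\infty.\tag{5.9}$$
By (5.8) and (5.9), $\varphi(t)\ge\rho^2t/M$ for all $t\ge0$. Multiplying by $t$ gives strong pseudo-monotonicity. □

*Proof of Theorem 5.2.* Take $K$ from Lemma 5.3. In this proof $M$ denotes constants depending only on $K$. We choose a small absolute constant $\delta\le\min\{\delta_K,1/100\}$, and then a small $\theta_0$ and a large $N_0$ depending on $\delta$. Given $\theta\le\theta_0$ and $\mu\le1$, let
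$$N=\max\{N_0,\lceil8/\mu\rceil\}.$$

*Step 1: the operator.* Put $\Delta=\theta\omega/N$ and $\alpha_k=(e^{ik\Delta}-1)/\theta$. As $\theta\to0$ and $N\to\infty$, at any relative speed,
$$N\alpha_1\to i\omega,\qquad\alpha_N\to i\omega,\qquad\alpha_{N+1}\to i\omega.\tag{5.10}$$
Let $y_0=1+\alpha_1$, $y_1=1+\alpha_N$, $y_2=1+\alpha_{N+1}$, and define
$$w=(1,\rho,\rho,0),\qquad y=(y_0,\rho y_1,\rho y_2,0),\qquad\nu=(-4\rho^2y_0,\rho y_1,\rho y_2,0).$$
By construction,
$$w+\theta(y-w)=R_\Delta w.\tag{5.11}$$

Set $\beta=(1-4\rho^2)\operatorname{Im}\alpha_1$ and write $y_0=r'e^{is'}$ with $s'$ near $0$. Define
$$\begin{aligned}q&=(1,\mathbf e),&p_r&=4-(1-4\rho^2)\rho^{-2}\operatorname{Re}\alpha_1,\qquad p_\zeta=(-1-2\alpha_N,-1-2\alpha_{N+1},0),\\ q'&=\big(r',e^{-is'D}(y_1,y_2,0)\big),&p'&=\big(10^4,e^{-is'D}p_\zeta\big).\end{aligned}$$
We have $\rho^{-2}|\operatorname{Re}\alpha_1|\le\theta\omega^2/(2\delta^2)$. Also $r'\to1$ and $Ns'\to\omega$, by (5.10). Thus these data tend to those of Lemma 5.3. Choose $\theta_0$ and $N_0$ so that the lemma applies and
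$$6/N\le\beta\le7/N,\qquad|\alpha_1|\ge6/N,\qquad|y_0|\le1.1,\qquad40\le|y_1|^2,|y_2|^2\le49,\qquad|p_r|\le5.\tag{5.12}$$

Let $F$ be the resulting $K$-admissible map, and define $A$ by (5.3). By Lemma 5.4, $A$ has constants $L,\eta$ with
$$L/\eta\le MN^2/\delta^2\le M_0/\mu^2$$
for an absolute constant $M_0$. Its values at $w$ and $y$ are
$$Aw=(-i\beta+\rho^2p_r,\ \rho p_\zeta),\qquad Ay=(-i\beta y_0+10^4\rho^2e^{is'},\ \rho p_\zeta).$$
The choices of $\beta$ and $p$ give
$$w-Aw=y+\nu.\tag{5.13}$$
The last three components of $Aw$ and $Ay$ agree. Since $\|y-w\|\ge|\alpha_1|$, we obtain
$$\frac{\|Ay-Aw\|}{\|y-w\|}\le\beta+\frac{2\cdot10^4\rho^2}{|\alpha_1|}\le\frac8N\le\mu.\tag{5.14}$$

*Step 2: the feasible set.* For $\tau\in[0,1]$, to be chosen in Step 3, put
$$v_\tau=(3i,0,0,\tau),\qquad C_0=\operatorname{conv}\{R_sy:s\in\mathbb R\},\qquad C=\operatorname{conv}(C_0\cup\{v_\tau\}).$$
These sets are compact. The mean of $R_sy$ over $s$ is zero, so $0\in C$. Since $A0=0$, the solution is $x^*=0$. This proves (i).

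The inequality $|1-e^{is}|\le|1-e^{iNs}|+|1-e^{i(N+1)s}|$ implies
$$1-\cos s\le2(1-\cos Ns)+2(1-\cos(N+1)s).$$
Hence, by (5.12),
$$\rho^{-2}\langle\nu,y-R_sy\rangle=-4|y_0|^2(1-\cos s)+|y_1|^2(1-\cos Ns)+|y_2|^2(1-\cos(N+1)s)\ge0.$$
Moreover,
$$\langle R_s\nu,v_\tau\rangle\le14\rho^2<75\rho^2\le\langle\nu,y\rangle.$$
It follows that $R_sy$ maximizes $\langle R_s\nu,\cdot\rangle$ over $C$. By (5.13) and Lemma 2.2(i),
$$P_C(R_sw-AR_sw)=R_sy\quad\text{for every }s.\tag{5.15}$$

*Step 3: the first iteration.* Start from
$$x_1=w_0=u_\tau:=\frac{w-\theta v_\tau}{1-\theta},$$
so that $w_1=u_\tau$. For small $\theta_0$, we have $3\le\|u_\tau-v_\tau\|\le4$ and $\|z-v_\tau\|\le5$ for $z\in C_0$.

We estimate $\langle A^0u_\tau,z-v_\tau\rangle$ for $z\in C_0$, one coordinate at a time. The first coordinate of $u_\tau$ is $1+O(\theta)$, and $\langle-i\beta,z_0-3i\rangle\ge1.9\beta$. The two middle coordinates contribute $O(\rho^2)$. The last contributes $\theta\tau^2/(1-\theta)\ge0$. Using $\|Au_\tau-A^0u_\tau\|\le M\rho$ and $\rho\le\delta\beta$, we get
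$$\langle Au_\tau,z-v_\tau\rangle\ge1.9\beta-M(\theta+\delta)\beta\ge\beta,$$
provided $\delta$ and $\theta_0$ are small enough. Thus, for every $\lambda_1\ge5N$ and $z\in C_0$,
$$\langle u_\tau-\lambda_1Au_\tau-v_\tau,z-v_\tau\rangle\le20-\lambda_1\beta<0.$$
Lemma 2.2(i) gives $x_2=v_\tau$, and hence $w_2=w$.

The function
$$\chi(\tau)=\frac{\|Au_\tau-Av_\tau\|}{\|u_\tau-v_\tau\|}$$
is continuous. For $\tau=0$, the last three coordinates of $u_0-v_0$ are $O(\rho)$. So $\chi(0)\le\beta+M\rho\le8/N\le\mu$ for small $\delta$. For $\tau=1$, the last coordinate of $A^0(u_1-v_1)$ has modulus at least $|\Gamma|>12$. So $\chi(1)\ge(12-M\rho)/4\ge1\ge\mu$. Choose $\tau$ with $\chi(\tau)=\mu$. Then (1.2) gives $\lambda_2=1$, for every $\lambda_1\ge5N$.

*Step 4: the orbit.* By (5.11), (5.14), (5.15) and $AR_s=R_sA$, induction gives
$$\lambda_n=1,\qquad w_n=R_{(n-2)\Delta}w,\qquad x_{n+1}=R_{(n-2)\Delta}y\qquad(n\ge2).$$
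Since $y\ne w$, the algorithm never stops. Finally, $\|x_{n+1}-x^*\|=\|y\|>0$ for all $n\ge2$, which proves (ii). □

We can now determine the thresholds defined in Section 1.

**Theorem 5.5.** There is an absolute constant $M_*$ such that, for all $\psi>1$ and $\kappa\ge M_*^2$,
$$\frac{2}{\theta\kappa+2\sqrt\kappa}\le\mu_1(\psi,\kappa)\le\min\left\{\frac2{\theta\kappa},\frac{M_*}{\sqrt\kappa}\right\},\qquad\left|\mu_2(\psi,\kappa)-\frac2{\Theta\kappa}\right|\le\frac{M_*}{\kappa^2}.$$
The same bounds hold if, in the definition of $\mu_j$, only initial steps with $\mu<\sqrt{2\lambda_1\eta}$ are allowed.

*Proof.* If $\mu<2/(\theta\kappa+2\sqrt\kappa)$, then $\mu<\kappa^{-1/2}$, and so
$$\theta\mu+2\mu^2<\mu\left(\theta+2\kappa^{-1/2}\right)<2/\kappa.$$
Theorem 3.3 gives the lower bound for $\mu_1$. Example 5.1 gives $\mu_1\le2/(\theta\kappa)$.

Take $M_*\ge\max\{\sqrt{M_0},2/\theta_0\}$. If $\theta>\theta_0$, then $2/(\theta\kappa)\le M_*/\sqrt\kappa$. If $\theta\le\theta_0$, apply Theorem 5.2 with $\mu=\sqrt{M_0/\kappa}\le1$. This proves the upper bound for $\mu_1$.

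For Algorithm 2, we have convergence when $\Theta\mu+3\mu^2<2/\kappa$, by Theorem 4.1. We have failure when $\Theta\mu-\mu^3\ge2/\kappa$, by Example 5.1. Since $2\sqrt2-2\le\Theta\le1$, the estimate for $\mu_2$ follows after enlarging $M_*$.

All the counterexamples allow arbitrarily large $\lambda_1$, which proves the last assertion. □

## 6. Conclusion

For large $\kappa$, the critical step-size parameter of the golden ratio projection algorithm has order $1/(\theta\kappa+\sqrt\kappa)$. It is asymptotic to $2/(\theta\kappa)$ whenever $\theta\sqrt\kappa\to\infty$. The range in [13] can therefore be enlarged by a factor of order $\sqrt\kappa$, but no choice of $\psi$ permits a value of $\mu$ independent of $\kappa$. Proposition 3.4 shows that this barrier separates strong pseudo-monotonicity from strong monotonicity. For the alternating algorithm, the largest asymptotic gain is the factor $(1+\sqrt2)/2$.

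We have not found the sharp constant when $\theta\sqrt\kappa$ stays bounded. The orbit in Theorem 5.2 starts from specially chosen points, and we make no claim about its stability. Along that orbit $\lambda_nL$ is of order one, so the example also does not determine the threshold for constant steps $\lambda=\mu/L$.
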